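# Monadic and ALC Bayesian Networks with Domain Size in Binary: A Short Proof of #EXP[1]-Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman and Mauá (2015) state that inference in relational Bayesian networks is #EXP[1]-equivalent when the domain size is written in binary and the network is specified in monadic first-order logic or in the description logic ALC. As answers can be exponentially long, time after an oracle call is measured against the length of the answer as well as the input. We give a short proof that starts from the definition of #EXP. A computation is written as one cyclic word, and a single formula both checks the word and forces the domain to index it. That formula serves both languages, and no domino system or earlier hardness theorem is needed. We also give brief proofs of the paper's three theorems on propositional and data complexity.

## Introduction

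A Bayesian network can be described by independent coin tosses together with logical definitions. The cost of inference then depends on the language of the definitions. Cozman and Mauá (2015) map this dependence, and their strongest classification, in Theorems 2 and 3, concerns domains whose size is given in binary: inference is #EXP[1]-equivalent both for monadic first-order logic and for ALC. We take this as their main theorem.

The existing lower bounds pass through several intermediate constructions. For monadic logic, Cozman and Mauá give a sketch that follows Grove, Halpern, and Koller (1996): the satisfiability reduction of Lewis (1980) is to be modified so that it preserves counts. For ALC, they invoke the monadic case and a binary relation that holds everywhere. However, such a relation only yields subformulas $\exists y: s(y)$, and they do not show how a comparison between two elements is then written in polynomial size.

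The closest explicit argument is due to Cozman and Polastro (2009). It starts from the domino theorem of Börger, Grädel, and Gurevich (1997), modifies that reduction so that tilings count computations, describes an exponential torus in the manner of Tobies (2000), and encodes the tiles. The long version of the paper (Cozman and Mauá 2018), which treats threshold questions, also works with domino systems.

Our proof needs no tiles and no axioms for a grid. Concatenate the rows of a $T\times T$ computation table. Checking position $i$ of the resulting word requires a look at position $i-(T+1)$, and $T+1$ generates the integers modulo $T^2$. So if every element of a domain of size $T^2$ passes the check, then every position occurs exactly once. This gives the monadic case. It also makes the witnesses for the check unique, so in ALC they can be guessed by random binary relations without changing the count.

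Several ingredients are borrowed. Computation tables go back to Cook (1971), and reading them as words with fixed offsets to Meyer and Stockmeyer (1972). Storing a position in unary relations is standard in the works above. Tobies (2000, after Lemma 3.6) notes that a bound on domain size makes positions unique, and Cozman and Polastro (2009) divide by a factorial as we do. Our contribution is to let one formula do the work of the separate constructions.

We begin with definitions and the upper bound, and treat propositional languages as a warm-up. The main proof follows, and data complexity comes last. Theorems are numbered as in Cozman and Mauá (2015). The main proof consists of Lemmas 1–3 and Theorems 2 and 3.

## Basic Concepts

In a *relational Bayesian network*, each relation is either a *root*, with an assessment $\mathbb P(r(\vec x))=\alpha$ for a rational $\alpha\in[0,1]$, or is *defined* by an equivalence $r(\vec x)\Leftrightarrow F$. Here $F$ is a function-free first-order formula with free variables among $\vec x$, and definitions are acyclic. On the domain $\mathcal D=\{1,\dots,N\}$, the ground root atoms are independent and determine all other ground atoms. A network is *propositional* if it has only relations of arity zero and no quantifiers.

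The problem $\mathsf{INF}(\mathcal L)$ takes a network with definitions in the language $\mathcal L$, the number $N$, a ground literal $Q$, and a set $\mathbf E$ of ground literals with $\mathbb P(\mathbf E)>0$. It returns $\mathbb P(Q|\mathbf E)$ as a fraction of binary integers. In $\mathsf{INF}^+(\mathcal L)$ the evidence $\mathbf E$ is positive. In $\mathsf{DINF}(\mathcal L)$ the network has bounded size and $N$ is in unary.

The language $\mathsf{MF}$ is function-free first-order logic with unary relations only. The description languages are built from unary atoms $s(x)$ by conjunction and the following constructs:

- $\mathsf{ALC}$: negation, and formulas $\exists y: r(x,y)\wedge s(y)$;
- $\mathsf{EL}$: formulas $\exists y: r(x,y)\wedge s(y)$;
- $\mathsf{DLDiet}$: negated unary atoms, and formulas $\exists y: r(x,y)$.

These three languages define unary relations, so their binary relations are roots.

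A function is in $\#\mathsf P$ (respectively $\#\mathsf{EXP}$) if it counts the accepting computations of a nondeterministic Turing machine that runs in polynomial time (respectively time $2^{\mathrm{poly}}$). A problem is $\#\mathsf P[1]$-*equivalent* if it is $\#\mathsf P$-hard and can be solved in polynomial time with one call to a $\#\mathsf P$ oracle. The term $\#\mathsf{EXP}[1]$-*equivalent* is defined likewise.

In the exponential case, the query must be built in time polynomial in the input, and the work after the call must be polynomial in the lengths of the input and the answer. Some such convention is unavoidable, since merely printing a probability like $1-2^{-N}$ takes $N$ steps. Our $\#\mathsf{EXP}$-hardness reductions also make one call and obey the same bounds.

**Lemma 1** *With $N$ in binary, inference in any relational Bayesian network can be done with one call to a $\#\mathsf{EXP}$ oracle. One call to a $\#\mathsf P$ oracle suffices for propositional networks, and for networks of bounded size with $N$ in unary.*

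*Proof.* Let $d$ be the product of the denominators of the assessments. For each ground root atom, with assessment $\alpha$, guess an integer in $\{1,\dots,d\}$ and make the atom true if the integer is at most $\alpha d$. Then evaluate the definitions in order, running every logical variable through the domain. This takes exponential time in general, and polynomial time in the two special cases.

Let $A$ count the guesses that satisfy $Q$ and $\mathbf E$, and let $B$ count those that satisfy $\mathbf E$. Then $\mathbb P(Q|\mathbf E)=A/B$. Both counting classes are closed under sums and products, so we can ask the oracle for $B^2+A$. Since $0\le A\le B$, the integer square root of the answer is $B$, and $A$ follows. □

## Propositional Languages

Write $\mathsf{Prop}(\wedge)$ for conjunctions of propositions, and $\mathsf{Prop}(\wedge,(\neg))$ when roots may also be negated. In this section and in Theorem 5 we use a result of Valiant (1979): counting the models of a monotone 2-CNF is $\#\mathsf P$-hard under Turing reductions. Reading clauses as edges, the same holds for the number $I(G)$ of independent sets of a graph $G$.

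A standard device turns this count into one conditional probability. Let $G^+$ be $G$ with a new vertex $z$ joined to all others. It has $I(G)+1$ independent sets, and only one of them contains $z$.

**Theorem 1** $\mathsf{INF}^+(\mathsf{Prop}(\wedge,(\neg)))$ *is in* $\mathsf{FP}$. *With negative evidence allowed,* $\mathsf{INF}(\mathsf{Prop}(\wedge))$ *is* $\#\mathsf P[1]$*-equivalent.*

*Proof.* The first part is proved as in the original paper. A set of positive literals is equivalent to the conjunction of the root literals reached by following definitions. Its probability is zero if two of these conflict, and is their product otherwise.

For hardness, take a fair root $X_v$ for each vertex of $G^+$. For each edge $vv'$, define $Y_{vv'}\Leftrightarrow X_v\wedge X_{v'}$ and put $\neg Y_{vv'}$ in $\mathbf E$. Given $\mathbf E$, the true roots form a uniformly random independent set, so $\mathbb P(X_z|\mathbf E)=1/(I(G)+1)$. Lemma 1 gives the upper bound. □

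## Relational Languages: Combined Complexity

**Computations as words** Fix $f\in\#\mathsf{EXP}$ and a machine that counts it. The usual simulation of several tapes by one adds no nondeterministic choices. We may therefore assume one tape, with the input $w$ starting at cell 1, and a head that starts there and never moves to its left.

An *instruction for* $(p,a)$ consists of the state $p$, the scanned letter $a$, a new state, a letter to write, and a move in $\{-1,0,1\}$. A rejecting computation ends where no instruction applies. Let the accepting state idle, with one instruction per letter that changes nothing.

Choose $T=2^m$, with $m$ polynomial in $|w|$, so that $T-2$ exceeds both $|w|$ and the original running time. Then exactly $f(w)$ runs last $T$ steps, and the head always stays in cells $1,\dots,T-2$. Put $N=T^2$.

The *transcript* of a run of $T$ steps is the word $\tau_0\cdots\tau_{N-1}$ made of rows $0,\dots,T-1$. Row $t$ lists cells $0,\dots,T-1$ just before step $t+1$, with the scanned letter replaced by the instruction used in that step. Cell 0 is blank. The alphabet $\Sigma$ of letters and instructions does not depend on $w$. Consider the following rules for a word in $\Sigma^N$.

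- **(R1)** For $i\le T$, the symbol $\tau_i$ is the initial letter of cell $i$, except that $\tau_1$ is an instruction for the start state and the initial letter of cell 1.
- **(R2)** For $i>T$, read $\tau_{i-T-1},\tau_{i-T},\tau_{i-T+1}$ as three adjacent cells. Let $a$ be the middle symbol if it is a letter, and the letter it writes otherwise. If exactly one of the three is an instruction, and it leaves the head on the middle cell in state $p$, then $\tau_i$ is an instruction for $(p,a)$. Otherwise $\tau_i=a$.

**Lemma 2** *The words that obey* (R1) *and* (R2) *are exactly the $f(w)$ transcripts.*

*Proof.* The rules refer only to earlier positions, so we build the word from left to right. By (R1), row 0 is the initial configuration with a choice of first instruction.

Suppose rows $0,\dots,t-1$ describe $t$ steps of a run, and consider row $t$. Its two border cells must be blank. For position $T$ this is (R1). At any other border position, the middle symbol in (R2) is blank, the neighbor across the row break is an earlier blank border cell, and the head does not enter from the other side. In columns $1,\dots,T-2$, rule (R2) reads the three cells above. It says precisely that step $t$ has been carried out and that the scanned cell shows an applicable instruction. So the choices for row $t$ correspond bijectively to the choices for step $t+1$. □

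**One formula** Call a pair $(i,\sigma)\in\mathbb Z_N\times\Sigma$ a *card*. Encode it with $k=2m+\lceil\log_2|\Sigma|\rceil$ bits, writing $i$ in binary. For strings $c_0,\dots,c_3$ of $k$ bits, let $\Lambda(c_0,c_1,c_2,c_3)$ say that:

1. each $c_j$ encodes a card $(i_j,\sigma_j)$;
2. $(i_1,i_2,i_3)\equiv(i_0-T-1,\ i_0-T,\ i_0-T+1)\pmod N$;
3. the rules allow $\sigma_0$ at position $i_0$ when the three symbols read are $\sigma_1,\sigma_2,\sigma_3$.

Condition 2 is imposed even for $i_0\le T$, where the three symbols are ignored.

We can write $\Lambda$ as a propositional formula in polynomial time. When a constant is added to a binary number, each carry is the conjunction or the disjunction of one input bit and the previous carry. So condition 2 has size $O(m^2)$. The test $i_0\le T$ says that the top $m$ bits vanish or $i_0=T$. Rule (R1) has $O(|w|+1)$ cases, since all cells outside the input are blank. Condition 1 and rule (R2) are fixed Boolean functions of the symbol bits.

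Call a map $c:\mathcal D\to\{0,1\}^k$ *good* if

$$\forall x:\exists y_1:\exists y_2:\exists y_3:\ \Lambda\big(c(x),c(y_1),c(y_2),c(y_3)\big).$$

**Lemma 3** *There are exactly $N!\,f(w)$ good maps, and they form at most a fraction $2^{-N/2}$ of all maps. In a good map, each $x$ has exactly one triple of witnesses.*

*Proof.* In a good map every element holds a card. The set of positions held is nonempty and closed under subtracting $T+1$ modulo $N$. Since $T+1$ is coprime to $N=T^2$, all $N$ positions are held. There are only $N$ elements, so each position is held once, and witnesses are unique.

The cards thus spell a word, which obeys the rules by condition 3 and is a transcript by Lemma 2. Conversely, each of the $N!$ ways to hand out the cards of a transcript, one per element, is good. Finally, a random map has distinct position fields with probability $N!/N^N\le2^{-N/2}$. □

**Theorem 2** *With $N$ in binary,* $\mathsf{INF}(\mathsf{MF})$ *is* $\#\mathsf{EXP}[1]$*-equivalent.*

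*Proof.* Lemma 1 gives the upper bound. For hardness, take unary roots $b_1,\dots,b_k$ of probability $1/2$, so that $b(x)=(b_1(x),\dots,b_k(x))$ is a uniformly random map. Add one definition:

$$q(x)\Leftrightarrow\forall y_0:\exists y_1:\exists y_2:\exists y_3:\ \Lambda\big(b(y_0),b(y_1),b(y_2),b(y_3)\big).$$

The network and the binary numeral for $N$ are built in polynomial time. By Lemma 3,

$$\mathbb P(q(1))=\frac{N!\,f(w)}{2^{kN}}.$$

If this is zero, then $f(w)=0$. Otherwise it lies in $(0,2^{-N/2}]$, so its denominator has at least $N/2$ bits. Multiplying by $2^{kN}/N!$ then recovers $f(w)$ in time polynomial in $|w|$ and the length of the answer. □

**Guessing the witnesses** In ALC, an element can read the cards of its three witnesses through three binary relations.

**Theorem 3** *With $N$ in binary,* $\mathsf{INF}(\mathsf{ALC})$ *is* $\#\mathsf{EXP}[1]$*-equivalent.*

*Proof.* Lemma 1 again gives the upper bound. Keep the roots $b_l$ and define $\bar b_l(x)\Leftrightarrow\neg b_l(x)$. Add binary roots $r_1,r_2,r_3$ of probability $1/2$ and, as Cozman and Mauá do, a binary root $u$ of probability 1. Use the abbreviations

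$$\beta_{jl}(x):=\exists y: r_j(x,y)\wedge b_l(y),\qquad \bar\beta_{jl}(x):=\exists y: r_j(x,y)\wedge\bar b_l(y),$$

and $\beta_j=(\beta_{j1},\dots,\beta_{jk})$. With $\oplus$ for exclusive or, define

$$\mathit{bad}(x)\Leftrightarrow\neg\Big[\Lambda\big(b(x),\beta_1(x),\beta_2(x),\beta_3(x)\big)\wedge\bigwedge_{j,l}\big(\beta_{jl}(x)\oplus\bar\beta_{jl}(x)\big)\Big],$$

$$q(x)\Leftrightarrow\neg\exists y: u(x,y)\wedge\mathit{bad}(y).$$

Written with $\wedge$ and $\neg$, these are ALC formulas of polynomial size.

Let $S_j(x)=\{y: r_j(x,y)\}$. The exclusive ors hold at $x$ if and only if each $S_j(x)$ is nonempty and $b$ is constant on it. In that case $\beta_j(x)$ is the constant value.

Suppose no element is bad. Then for each $x$, the product $S_1(x)\times S_2(x)\times S_3(x)$ is nonempty and consists of witness triples for $x$. So $b$ is good, and by Lemma 3 each $S_j(x)$ contains just the $j$th witness of $x$. Conversely, a good $b$ with these sets leaves no element bad. Thus $q(1)$ holds for exactly one interpretation of $r_1,r_2,r_3$ when $b$ is good, and for none otherwise. Hence

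$$\mathbb P(q(1))=\frac{N!\,f(w)}{2^{kN+3N^2}},$$

and $f(w)$ is recovered as before. □

**Threshold questions** The same networks give hardness for the decision version. Let every halting configuration idle, so that transcripts correspond to all computations. Define $g(x)$ to say that some element holds an instruction for the accepting state. In ALC this takes $u$ and one auxiliary unary relation. All transcripts are equally likely given $q(1)$, so $\mathbb P(g(1)|q(1))$ is the fraction of computations that accept. Comparing an inference with $1/2$ is therefore $\mathsf{PEXP}$-hard under polynomial many-one reductions, for both languages with $N$ in binary. Cozman (2016) also uses conditioning to cancel a factorial.

## Data Complexity

The two remaining theorems also have direct proofs. The first avoids treewidth and variable elimination, and the second uses a single definition.

**Theorem 4** *For networks of bounded size and $N$ in unary,* $\mathsf{DINF}(\mathsf{DLDiet})$ *is in* $\mathsf{FP}$.

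*Proof.* It suffices to compute $\mathbb P(S)$ for a set $S$ of ground literals with no complementary pair. Let $S_a$ consist of the literals in $S$ with first argument $a$. They depend only on root atoms with first argument $a$, so $\mathbb P(S)=\prod_a\mathbb P(S_a)$.

The binary literals of $S_a$ concern independent roots, so their probability is a product. If it is nonzero, condition on them. The event $\exists y:r(a,y)$ then has probability 1 if some $r(a,a')$ is asserted. Otherwise it has probability $1-(1-\alpha)^{N-h}$, where $\alpha$ is the assessment of $r$ and $h$ atoms $r(a,a')$ are denied.

These events and the unary root atoms at $a$ are independent, and they determine every unary literal of $S_a$. If the network has $n$ relations, we sum over their at most $2^n$ joint values. All numbers have polynomial length, and $n$ is bounded. □

**Theorem 5** *For networks of bounded size, $N$ in unary and negative evidence allowed,* $\mathsf{DINF}(\mathsf{EL})$ *is* $\#\mathsf P[1]$*-equivalent.*

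*Proof.* Lemma 1 gives the upper bound. For hardness, take fair roots $s$ and $r$, and define

$$e(x)\Leftrightarrow s(x)\wedge\exists y: r(x,y)\wedge s(y).$$

Let the domain be the vertex set of $G^+$. The evidence fixes $r$ to be the adjacency relation of $G^+$ and contains $\neg e(v)$ for every vertex $v$. Given this evidence, $s$ is a uniformly random independent set, so $\mathbb P(s(z)|\mathbf E)=1/(I(G)+1)$. □

**Discussion** The table shows where the main proof saves work over the route through domino systems.

| Task | Domino route | This proof |
|---|---|---|
| Represent computations | Domino theorem, modified to preserve counts | Two rules on one word |
| Give the domain a shape | Torus axioms with two counters | $\gcd(T+1,T^2)=1$, with no further axiom |
| Check the computation | Further axioms for tiles, adjacency and the initial row | The same formula $\Lambda$ |
| Cover monadic logic | A separate reduction, adapted from Lewis | The same formula $\Lambda$ |

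## Conclusion

With domain size in binary, the $\#\mathsf{EXP}$-hardness of monadic and ALC networks follows from one local check on a cyclic word. The check makes the domain list each position once, and the resulting uniqueness of witnesses carries the count from monadic logic to ALC. Both counting reductions use empty evidence and only the probabilities $1/2$ and $1$. They do rely on negation inside definitions, so they say nothing about EL with domain size in binary.
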